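# Learning Two-Player Markov Games Against an Arbitrary Opponent: A Long Horizon Costs $\log\log H$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unknown zero-sum Markov game with horizon $H$, played for $K$ episodes against an arbitrary opponent. Transitions are time-homogeneous. Rewards may have either sign, and their absolute values sum to at most one in each episode. We show that the minimax regret is of order $\sqrt K+\min\{K,\log\log H\}$, up to factors polynomial in $\log K$ and in the numbers of states and actions. The lower bound holds for every learner, in a seven-state game that ends in a win, a loss or a draw. The horizon independence known for Markov decision processes therefore fails for these games. The upper bound is attained by an efficient algorithm that plays Markov policies. Its analysis bounds the sensitivity of value functions through the coin problem for branching programs.

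## 1 Introduction

Jiang and Agarwal (2018) asked whether a long horizon makes reinforcement learning statistically harder once the total reward of an episode is normalized to one. For tabular Markov decision processes (MDPs) with nonnegative rewards, the answer is no. The dependence on $H$ was first reduced to a logarithmic one (Wang et al., 2020; Zhang et al., 2021) and then removed (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026).

Zero-sum Markov games (Shapley, 1953) raise two difficulties for this theory. First, the horizon-independent algorithms steer the system to collect samples, which a learner facing an opponent cannot do. Second, games have losses as well as wins. Extra time can then help or hurt, so the value is no longer monotone in the number of remaining steps. This leads to the following question:

*Must the regret against an opponent grow with the horizon, and if so, at what rate?*

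We show that it must, and we determine the rate. Our contributions are as follows.

1. We give an algorithm, `Tempered-VI`, with regret $\tilde O(\sqrt{S^3ABK}+S^6A^3B^3\log\log H)$ in games with $S$ states and $A\times B$ actions. It solves polynomially many small linear programs and plays one Markov policy per episode. The rewards may also depend on the step.
2. We prove that every learner has regret $\Omega(\min\{K,\log\log H\})$ on a family of games with seven states, two actions per player and stationary rewards. The opponent's policies are fixed in advance, and the learner may observe and react to every move.
3. We bound the variation of any bounded, nearly submartingale process that takes few values at each time. This replaces the monotonicity of values used in the analysis of MDPs.

**Notation.** We write $a^+=\max\{a,0\}$. Inequalities and operations on vectors are coordinatewise. For a matrix $Q$, $\operatorname{val}Q=\max_\mu\min_b\sum_a\mu(a)Q(a,b)$, where $\mu$ ranges over distributions. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\tilde O$ also hides powers of $\iota=\ln(4SABK/\delta)$, where $\delta$ is the failure probability. It never hides a function of $H$.

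## 2 Related Work

**Horizon dependence.** Zhang et al. (2022) obtain regret $\tilde O(\sqrt{S^9A^3K})$ for MDPs, and Zhou et al. (2026) obtain $\tilde O(\sqrt{SAK}+S^8A^3)$. Li and Yang (2023) give horizon-independent sample complexity for MDPs and for games in which the learner directs exploration. We follow Zhang et al. (2022) in estimating frequent transitions to relative accuracy and treating rare ones separately. The closest precedent for our Lemma 1 is the total-deviation bound of Zhou et al. (2026), which is stronger but requires monotone values. Optimistic planning over confidence sets and total-variance arguments are standard (Jaksch et al., 2010; Azar et al., 2017).

**Learning against an opponent.** Competing with the value of an unknown game was studied by Brafman and Tennenholtz (2002), Wei et al. (2017), Xie et al. (2020) and Tian et al. (2021). Liu et al. (2026) obtain $\sqrt K$ regret even when the opponent's actions are hidden. The episodic results allow step-dependent transitions and have polynomial dependence on $H$. They do not determine the horizon dependence under the normalization considered here.

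**The coin problem.** Brody and Verbin (2010) and Steinberger (2013) showed that a read-once branching program of constant width and length $n$ cannot detect a bias much below $1/\operatorname{polylog}(n)$. Lemma 5 adapts their argument, which orders the edges and then reduces the width by a random restriction. We need a thresholded form that is independent of the length.

## 3 Preliminaries

### 3.1 Two-player Markov games

The state and action sets are $\mathcal S,\mathcal A,\mathcal B$, of sizes $S,A,B$. Let $\mathcal Z=\mathcal S\times\mathcal A\times\mathcal B$ and $d=SAB$. The kernel $P(\cdot\mid z)$ is unknown. As in Zhang et al. (2022), the rewards $r_h:\mathcal Z\to[-1,1]$ are known.

Each episode starts at a fixed state $s_1$. At step $h\le H$, the learner chooses $a_h$ and the opponent chooses $b_h$, independently given the past. With $z_h=(s_h,a_h,b_h)$, the learner receives $r_h(z_h)$ and observes $b_h$ and $s_{h+1}\sim P(\cdot\mid z_h)$. The opponent may know $P$, the whole past and the learner's current policy.

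A trajectory from $s_1$ is *feasible* if all its transitions have positive probability. A pair $(h,s)$ is *reachable* if $s_h=s$ on some feasible trajectory.

**Assumption.** Every feasible trajectory satisfies $\sum_{h=1}^H|r_h(z_h)|\le1$.

**Value and regret.** Write $PF(z)=\sum_{s'}P(s'\mid z)F(s')$. The value functions are
$$V^*_{H+1}=0,\qquad V_h^*(s)=\operatorname{val}\,(r_h+PV^*_{h+1})(s,\cdot,\cdot).$$
They lie in $[-1,1]$ on reachable pairs. Let $V^*=V_1^*(s_1)$, and let $J_k$ be the expected total reward of episode $k$ given everything before it. We define
$$\operatorname{Regret}(K)=\sum_{k=1}^K(V^*-J_k).$$

### 3.2 Branching programs

A *branching program* of width $w$ and length $n$ starts at a fixed state $\sigma_1$ and reads independent fair bits $\epsilon_1,\dots,\epsilon_n$. Layer $t$ has at most $w$ states and two maps $f_t^0,f_t^1$ into the next layer, and $\sigma_{t+1}=f_t^{\epsilon_t}(\sigma_t)$. The maps of layer $n$ take arbitrary values in $[0,1]$, and $\sigma_{n+1}$ is the output.

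For a state $\sigma$ of layer $t$, let $\partial_t(\sigma)$ be the expected output from $f_t^1(\sigma)$ minus the expected output from $f_t^0(\sigma)$.

## 4 Algorithm

Ordinary optimism pays for each of the roughly $\log(HK)$ doublings of a count. It pays both to refine the probabilities of transitions it has seen and to allow for transitions it has not seen. `Tempered-VI` avoids the first cost by freezing its estimates. It reduces the second by trying bonuses much smaller than the confidence width.

**Parameters.** For $\gamma\in(0,1]$, let
$$\Gamma(\gamma)=18\lceil\log_2(36S/\gamma)\rceil^{S+2}.$$
Set
$$R=(K\,\Gamma(1/H))^2,\qquad m=\lceil2\log_2(K\,\Gamma(1/R))\rceil,\qquad L=\lceil100\ln(4Sd(m+2)/\delta)\rceil,$$
$$M=2^mL,\qquad M'=M+RL,\qquad \Lambda=1+\lceil\log_2\log_2(HK+1)\rceil,\qquad G=208\,SLd^2\Lambda.$$

**Confidence sets.** The algorithm records an initial part of each episode. Let $N(z)$ be one plus the number of recorded visits to $z$. The *level* $\ell(z,s')$ is the largest member of
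$$\{0,1,\dots,L\}\cup\{2L,4L,\dots,M\}\cup\{M'\}$$
that does not exceed the number of recorded transitions $z\to s'$.

The successor $s'$ is *known* for $z$ if $\ell(z,s')\ge L$, and *rare* otherwise. For a known successor at level $\ell$, let $T_\ell$ be the number of recorded visits to $z$ up to and including its $\ell$-th occurrence. Define
$$I(z,s')=\big[(1-\beta)\ell/T_\ell,\ (1+\beta)\ell/T_\ell\big],\qquad \beta=\tfrac15\sqrt{L/\ell}.$$
The optimistic expectation is
$$\overline PF(z)=\max_{w(s')\in I(z,s')}\frac{\sum_{s'\text{ known}}w(s')F(s')}{\sum_{s'\text{ known}}w(s')}.$$
If $z$ has no known successor, set $\overline PF(z)=1$.

**Planning.** For a bonus $x:\mathcal Z\to[0,\infty)$, define
$$V^x_{H+1}=0,\qquad V_h^x(s)=\min\big\{1,\ \operatorname{val}\,(r_h+x+\overline PV^x_{h+1})(s,\cdot,\cdot)\big\}.\tag{1}$$
Let $\mu^x$ be the Markov policy that plays a maximin strategy in each of these matrix games. The function $V^x$ is nondecreasing in $x$.

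**Algorithm 1: `Tempered-VI`**

Initialize $e(z)=0$ and $c(z)=1$ for all $z$. Set $u=1$, $\eta=2$ and $n=0$. Repeat the following until $K$ episodes have been played.

1. *Cut.* While some $z$ has $N(z)\ge2^{e(z)+c(z)}$, add $c(z)$ to $e(z)$ and then double $c(z)$.
2. Set $\bar x=4SL\,2^{-e}$, $x=2^{1-c}\bar x$ and $v=u-\eta$.
3. *Refute.* If $V_1^{\bar x}(s_1)<v$, set $u\leftarrow v$, $\eta\leftarrow2\eta$ and $n\leftarrow0$, and reset $c\leftarrow1$.
4. *Retreat.* Otherwise, if $V_1^x(s_1)<v$, set $c\leftarrow\max\{1,c/2\}$.
5. *Play.* Otherwise, play $\mu^x$ for one episode and increase $n$ by one.
   - Record the transitions in order. Stop recording after the first one that changes a level or makes $N(z)=2^{e(z)+c(z)}$. If this happens, call the episode *interrupted*.
   - If a level changed, reset $c\leftarrow1$.
   - If $n=G/\eta$, set $\eta\leftarrow\eta/2$ and $n\leftarrow0$, and reset $c\leftarrow1$.

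The bonus $\bar x$ is large enough to guarantee optimism. The smaller bonus $x$ is used whenever it still promises the target value $v$. Cuts and retreats perform a doubling search (Bentley and Yao, 1976) on the exponents of $x$. The target is adjusted by a search with backtracking, in the spirit of Feige et al. (1994).

**Computational efficiency.** Evaluating (1) requires $HS$ matrix games and at most $Hd$ linear-fractional programs over a box. Each is a linear program of size polynomial in $S,A,B$. By Lemmas 9 and 10, the loop is executed $O(Kd\Lambda)$ times.

## 5 Main Results

Freezing the estimates is justified by the following lemma, which we apply to $X_h=V_h^x(s_h)$.

**Lemma 1.** Let $X_1,\dots,X_{H+1}\in[-1,1]$ be adapted to a filtration $(\mathcal F_h)$, and suppose that each $X_h$ takes at most $S+1$ values. Suppose also that $\mathbb E[X_{h+1}\mid\mathcal F_h]\ge X_h-\kappa_h$ with $\kappa_h\ge0$. Then for every $\gamma\in(0,1]$,
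$$\mathbb E\sum_{h=1}^H\big(|X_{h+1}-X_h|-\gamma\big)^+\le\Gamma(\gamma)\Big(1+\mathbb E\sum_{h=1}^H\kappa_h\Big).$$

A general bounded martingale can have expected total variation of order $\sqrt H$. With $\gamma=1/H$, Lemma 1 reduces this to a power of $\log H$ when $S$ is fixed.

**Theorem 2 (Upper bound).** For every game satisfying the Assumption, every opponent and every $\delta\in(0,1)$, with probability at least $1-\delta$, `Tempered-VI` satisfies
$$\operatorname{Regret}(K)=O\Big(\sqrt{S^3ABK\iota^3}+S^6A^3B^3\,\iota^2\log\log(16HK)\Big).$$

**Remark.** The horizon enters only through the additive term. The coefficient of $\sqrt K$ does not depend on $H$.

## 6 Lower Bound and Minimax Rate

### 6.1 A game with wins, losses and draws

The game has two actions $\{0,1\}$ per player and three parameters $p,q,\rho$. It starts in `wait`. The reward is $+1$ in `win`, $-1$ in `loss` and $0$ elsewhere. The state stays the same except as listed below.

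| State | Actions | Transition |
|---|---|---|
| `wait` | $b=1$ | to `fork` |
| `fork` | $a=b$ | to `end` |
| `fork` | $(a,b)=(0,1)$ | to `race` or `loss`, each with probability $1/2$ |
| `fork` | $(a,b)=(1,0)$ | to `siege` |
| `race` | any | to `win` with probability $p$ |
| `siege` | $a=b$ | to `loss` with probability $\rho$ |
| `siege` | $(a,b)=(0,1)$ | to `end` with probability $q$ |
| `win`, `loss` | any | to `end` |

More time helps the learner in `race`. It hurts the learner in `siege`, which is a concurrent reachability game for the opponent (de Alfaro et al., 2007). We choose $p$ and $q$ so that the safe branch changes at an unknown time scale.

The opponent decides when the fork is reached, and so can pose the binary-search questions of Littlestone's (1988) threshold problem. A correct answer is met with an immediate draw, which keeps the learner from observing the scale.

**Theorem 3 (Lower bound).** Let $1\le n\le K$ and $H\ge(2^{22}n)^{2^{n+2}}$. For every learner, there are a game of this form and a fixed sequence of Markov policies for the opponent such that
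$$\mathbb E\operatorname{Regret}(K)\ge n/8.$$

### 6.2 The minimax rate

**Corollary 4.** Fix $S\ge7$ and $A,B\ge2$. For $K\ge2$ and $H\ge16$, the minimax expected regret $\mathcal R(K,H)$ satisfies
$$c_0\big(\sqrt K+\min\{K,\log\log H\}\big)\le\mathcal R(K,H)\le C_0\big(\sqrt K+\min\{K,\log\log H\}\big)\log^3K,$$
where $c_0>0$ is absolute and $C_0$ is polynomial in $S,A,B$.

In particular, for games of fixed size, the number of episodes needed to bring the average regret below $1/10$ is $(\log\log H)^{1+o(1)}$.

## 7 Conclusions

Against an opponent, a long horizon has an unavoidable cost. That cost is additive and of order $\log\log H$, and an efficient algorithm with Markov policies attains it. The lower bound uses rewards of both signs and makes no claim about stationary rewards of a single sign. We have not optimized the powers of $S,A,B$, and our bounds do not determine them.

# Appendix

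Appendix A proves Lemma 1. Appendix B analyzes `Tempered-VI`. Appendix C proves Theorem 3 and Corollary 4.

## A Properties of Processes with Few Values

### A.1 Branching programs

**Lemma 5.** Fix an integer $g\ge1$ and let $\gamma_w=(w-1)2^{1-g}$. Every branching program of width $w$ satisfies
$$\sum_t\mathbb E\big(|\partial_t(\sigma_t)|-\gamma_w\big)^+\le g^{w-1}.$$

*Proof.* We use induction on $w$. If $w=1$, only the last layer contributes, and it contributes at most one.

Let $w\ge2$. Add unreachable states so that each layer has exactly $w$ states. Exchanging the two edges out of a state changes neither the law of the path nor any expected output. We may therefore assume $\partial_t\ge0$ everywhere.

Call a layer *active* if it is the last layer or if one of its maps is not injective. In an inactive layer both maps are bijections, so $\sum_\sigma\partial_t(\sigma)=0$ and hence $\partial_t\equiv0$. Number the active layers consecutively and split them into $g$ classes by residue modulo $g$. It suffices to show that each class contributes at most $g^{w-2}$.

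Fix a class. Call one of its layers $t$ *good* if it is the last layer of the class, or if a non-injective map is selected strictly between $t$ and the next layer of the class. This event depends only on bits after $t$ that lie outside the class. There are $g-1$ active layers between consecutive members of the class, so $t$ is bad with probability at most $2^{1-g}$.

Let $I_t=\mathbf 1\{\partial_t(\sigma_t)>\gamma_w\}$. Let $D_t\in[-1,1]$ be the output with bit $t$ set to one minus the output with bit $t$ set to zero. The contribution of layer $t$ equals $\mathbb E[I_t(D_t-\gamma_w)]$. The variable $I_t$ depends only on earlier bits, so it is independent of whether $t$ is good. Since $\gamma_w=\gamma_{w-1}+2^{1-g}$,
$$\mathbb E[I_t(D_t-\gamma_w)]\le\mathbb E\big[\mathbf 1\{t\text{ good}\}\,I_t(D_t-\gamma_{w-1})\big].\tag{2}$$

Condition on the bits outside the class, and then on the bits of its bad layers. The remaining bits are independent and fair, and they define a program whose layers are the good layers. Its first layer has one reachable state. Between any two consecutive layers it applies a fixed non-injective map. It therefore has width $w-1$.

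Let $\partial'_t$ denote the differences in this restricted program. The conditional mean of $I_t(D_t-\gamma_{w-1})$ is at most that of $(|\partial'_t(\sigma_t)|-\gamma_{w-1})^+$. By induction, the right sides of (2) sum to at most $g^{w-2}$. ∎

### A.2 Proof of Lemma 1

**Markov martingales.** Let $(Y_t)$ be a Markov martingale in $[0,1]$ with a fixed start and at most $w$ values at each time. Build a random branching program whose states are these values. For every $t$ and $\sigma$, draw $f_t^0(\sigma)$ and $f_t^1(\sigma)$ independently from the law of $Y_{t+1}$ given $Y_t=\sigma$.

Averaged over the later maps, the expected output from a state equals that state. Hence
$$\mathbb E\big[\partial_t(\sigma_t)\mid\sigma_t,f_t^1(\sigma_t)\big]=f_t^1(\sigma_t)-\sigma_t.$$
The right side has the law of $Y_{t+1}-Y_t$. Jensen's inequality and Lemma 5 give
$$\sum_t\mathbb E\big(|Y_{t+1}-Y_t|-\gamma_w\big)^+\le g^{w-1}.\tag{3}$$

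**Removing the drift.** For each possible value $a$ of $X_h$, let $\lambda=\mathbb E[X_{h+1}\mid X_h=a]-a$ and
$$\theta_h(a)=\frac{|\lambda|}{3+\operatorname{sign}(\lambda)(a+\lambda)}\le\frac{|\lambda|}2\le1.$$
Define a Markov chain as follows. From $(h,a)$ it moves to the absorbing value $-3\operatorname{sign}(\lambda)$ with probability $\theta_h(a)$. Otherwise it follows the law of $X_{h+1}$ given $X_h=a$. This chain is a martingale in $[-3,3]$ with at most $S+3$ values at each time.

Let $\Phi_h(a)$ be its expected sum of $(|\text{increment}|-\gamma)^+$ from $(h,a)$ onward. Take $w=S+3$ and $g=\lceil\log_2(36S/\gamma)\rceil$, so that $6\gamma_w\le\gamma$. After rescaling, (3) gives $0\le\Phi_h\le\Gamma_0:=6g^{S+2}$.

Put $W_h=(|X_{h+1}-X_h|-\gamma)^+\le2$. Then
$$\begin{aligned}\Phi_h(a)&\ge(1-\theta_h(a))\,\mathbb E[W_h+\Phi_{h+1}(X_{h+1})\mid X_h=a]\\&\ge\mathbb E[W_h+\Phi_{h+1}(X_{h+1})\mid X_h=a]-(2+\Gamma_0)\theta_h(a).\end{aligned}$$
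Taking expectations and summing over $h$,
$$\mathbb E\sum_hW_h\le\Gamma_0+(2+\Gamma_0)\sum_h\mathbb E\,\theta_h(X_h).$$

Let $\lambda_h=\mathbb E[X_{h+1}-X_h\mid\mathcal F_h]$. We have $|\lambda_h|\le\lambda_h+2\kappa_h$ and $\sum_h\mathbb E\lambda_h\le2$. By Jensen's inequality,
$$\sum_h\mathbb E\,\theta_h(X_h)\le\tfrac12\sum_h\mathbb E|\lambda_h|\le1+\mathbb E\sum_h\kappa_h.$$
The lemma follows because $2+2\Gamma_0\le3\Gamma_0=\Gamma(\gamma)$. ∎

## B Proof of Results for `Tempered-VI`

Known successors have positive probability. By backward induction, at a reachable pair $-V_h^x(s)$ is therefore at most the largest total absolute reward of a feasible continuation. Thus $V_h^x(s)\in[-1,1]$ on reachable pairs, for every $x\ge0$.

Throughout, $y(z)$ denotes the total probability of the currently rare successors of $z$.

### B.1 Confidence sets

**Lemma 6.** There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, at all times, $P(s'\mid z)\in I(z,s')$ for every known successor, and $2y\le\bar x$.

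*Proof.* Whether a step is recorded is decided before its successor is drawn. We may thus read the recorded successors of $z$ from an infinite i.i.d. sequence. If $p=P(s'\mid z)>0$, then $T_\ell$ is a sum of $\ell$ independent geometric variables of mean $1/p$.

By Janson (2018, Theorems 2.1 and 3.1), the probability that $pT_\ell\ge\lambda\ell$ for $\lambda\ge1$, or that $pT_\ell\le\lambda\ell$ for $\lambda\le1$, is at most $\exp(-\ell(\lambda-1-\ln\lambda))$. For $\ell\ge L$ this gives
$$\Pr\big(|pT_\ell/\ell-1|>\beta\big)\le2\exp(-\beta^2\ell/4)=2\exp(-L/100).$$
Take a union bound over the $Sd$ pairs and the $m+2$ levels that are at least $L$.

On the resulting event, a rare successor with $p>0$ satisfies $N(z)\le T_L\le2L/p$. The algorithm maintains $N\ge2^e$, so $2y\le4SL/N\le\bar x$. ∎

**Lemma 7.** Suppose that the intervals at $z$ contain the true probabilities and that $|F|\le1$ on the support of $P(\cdot\mid z)$. Then
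$$-2y(z)\le\overline PF(z)-PF(z)\le8y(z)+2\sum_{s'\text{ known}}P(s'\mid z)\sqrt{\frac L{\ell(z,s')}}\,|F(s')-PF(z)|.$$

*Proof.* If no successor is known, then $y(z)=1$ and both bounds are immediate. Otherwise write $p=P(\cdot\mid z)$. Choosing $w=p$ gives the lower bound.

The upper bound is trivial if $y(z)>1/2$, so assume $y(z)\le1/2$. Any admissible $w$ satisfies
$$|w-p|\le\frac{2\beta}{1-\beta}\,p\le\tfrac12\sqrt{L/\ell}\;p,$$
and hence $\sum_{\rm known}w\ge1/4$. Moreover,
$$\sum_{\rm known}w\,(F-PF)=\sum_{\rm known}(w-p)(F-PF)-\sum_{\rm rare}p\,(F-PF).$$
The last sum has absolute value at most $2y(z)$. Dividing by $\sum_{\rm known}w$ proves the claim. ∎

On $\mathcal E$, the lower bound in Lemma 7 and backward induction over reachable pairs give, at all times,
$$V_1^{\bar x}(s_1)\ge V^*.\tag{4}$$

### B.2 A single episode

Fix $\alpha>0$. Give each recorded transition a charge that depends on its level $\ell$ just before it is recorded:
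$$\omega=\begin{cases}8,&\ell<L,\\ L/(\alpha\ell),&L\le\ell<M,\\ 4/R,&\ell=M,\\ 0,&\ell=M'.\end{cases}$$
A pair is recorded at most $L$ times while rare, $\ell$ times at a level $\ell\in[L,M)$, and $RL$ times at level $M$. The total charge over all episodes is therefore at most
$$\Xi=SdL(12+m/\alpha).$$

Let $\tau$ be the number of recorded steps in episode $k$, and define
$$C_k=\mathbf 1\{\text{episode }k\text{ is interrupted}\}+\sum_{h\le\tau}\big(x(z_h)+\omega_h\big).$$
Let $v_k$ be the target in episode $k$, and let $\mathbb E_k$ denote expectation given the past at its start.

**Lemma 8.** Let $\varepsilon=4\alpha+9/K$. If all intervals contain the true probabilities at the start of episode $k$, then
$$v_k-J_k\le4\varepsilon+2\,\mathbb E_kC_k.$$

*Proof.* Since $v_k-J_k\le2$, we may assume $\varepsilon\le1/2$. Write $V=V^x$, and let $\mathcal F_h$ be the history before the actions of step $h$. Note that $\{h\le\tau\}\in\mathcal F_h$. Define
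$$\zeta_h=(\overline PV_{h+1}-PV_{h+1})^+(z_h),\qquad \Delta_h=V_{h+1}(s_{h+1})-PV_{h+1}(z_h),$$
$$\mathsf X=\mathbb E_k\sum_{h\le\tau}x(z_h),\qquad \mathsf Z=\mathbb E_k\sum_{h\le\tau}\zeta_h.$$

The learner plays a maximin strategy in (1). So for any opponent,
$$V_h(s_h)\le\mathbb E\big[r_h(z_h)+x(z_h)+\zeta_h+V_{h+1}(s_{h+1})\mid\mathcal F_h\big].\tag{5}$$
Sum (5) over $h\le\tau$. The quantity $V_{\tau+1}(s_{\tau+1})-\sum_{h>\tau}r_h(z_h)$ is at most two, and it vanishes if the episode is not interrupted. Since $v_k\le V_1(s_1)$,
$$v_k-J_k\le\mathsf X+\mathsf Z+2\Pr\nolimits_k(\text{interrupted}).\tag{6}$$

It remains to bound $\mathsf Z$. Put $X_h=V_h(s_h)$ for $h\le\tau+1$, and $X_h=1$ afterwards. By (5), this process satisfies the hypotheses of Lemma 1 with
$$\kappa_h=\mathbf 1\{h\le\tau\}\,\mathbb E\big[|r_h(z_h)|+x(z_h)+\zeta_h\mid\mathcal F_h\big].$$
By the Assumption, $\mathsf D:=1+\mathbb E_k\sum_h\kappa_h\le2+\mathsf X+\mathsf Z$.

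For $h\le\tau$, $\Delta_h$ is the increment $X_{h+1}-X_h$ minus its mean given $(\mathcal F_h,z_h)$. The triangle inequality, Jensen's inequality and Lemma 1 give
$$\mathbb E_k\sum_{h\le\tau}(|\Delta_h|-2\gamma)^+\le2\Gamma(\gamma)\,\mathsf D.\tag{7}$$

Next let $\psi(a)=(1+a)^2$, whose derivative on $[-1,1]$ lies in $[0,4]$. For $h\le\tau$, convexity and (5) give $\mathbb E[\psi(PV_{h+1}(z_h))\mid\mathcal F_h]\ge\psi(X_h)-4\kappa_h$. Therefore
$$\mathbb E[\Delta_h^2\mid\mathcal F_h]\le\mathbb E[\psi(X_{h+1})\mid\mathcal F_h]-\psi(X_h)+4\kappa_h.$$
Summing yields
$$\mathbb E_k\sum_{h\le\tau}\Delta_h^2\le4\mathsf D.\tag{8}$$

By Lemma 7, $\zeta_h$ is at most the conditional mean of a variable that equals $8$ if $s_{h+1}$ is rare, and $2\sqrt{L/\ell}\,|\Delta_h|$ if it is known at level $\ell$. Our parameters give
$$2\sqrt{L/\ell}\,|\Delta_h|\le\begin{cases}\alpha\Delta_h^2+\omega_h,&L\le\ell<M,\\[4pt] \dfrac{2(|\Delta_h|-2/R)^+}{K\,\Gamma(1/R)}+\omega_h,&\ell=M,\\[10pt] \dfrac{2(|\Delta_h|-2/H)^+}{K\,\Gamma(1/H)}+\dfrac1{KH},&\ell=M'.\end{cases}$$
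With (7) and (8), we obtain
$$\mathsf Z\le\Big(4\alpha+\frac8K\Big)\mathsf D+\frac1K+\mathbb E_k\sum_{h\le\tau}\omega_h\le\varepsilon(2+\mathsf X+\mathsf Z)+\mathbb E_k\sum_{h\le\tau}\omega_h.$$
As $\varepsilon\le1/2$, it follows that $\mathsf Z\le4\varepsilon+\mathsf X+2\mathbb E_k\sum_{h\le\tau}\omega_h$. Substituting this in (6) completes the proof. ∎

### B.3 The search over bonuses

A *round* is a stretch of the execution between consecutive resets of $c$. Both $\overline P$ and $v$ are fixed within a round.

**Lemma 9.** Each round has at most $2d\Lambda$ retreats. The number of its interrupted episodes plus the sum of $x(z_h)$ over its recorded steps is at most $G/4$.

*Proof.* A cut of size $c(z)$ requires $2^{c(z)}\le N(z)\le HK+1$. So $c(z)$ is always a power of two with $\log_2c(z)\le\Lambda$.

Consider any finite initial part of the round that contains a retreat. Let $e^\circ$ and $\bar x^\circ$ be the values of $e$ and $\bar x$ at its last retreat. No refutation occurred at that time, so $V_1^{\bar x^\circ}(s_1)\ge v$.

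At each retreat $V_1^x(s_1)<v$. By monotonicity, some $z$ then has $x(z)<\bar x^\circ(z)$, which means
$$0\le e^\circ(z)-e(z)<c(z)-1.$$
Assign the retreat to the pair $(z,c(z))$, and note that $c(z)\ge2$.

Between two retreats assigned to the same pair $(z,c)$, there is a cut at $z$ of size $c/2$. Three such retreats would raise $e(z)$ by at least $c$, taking it past $e^\circ(z)$. So each of the at most $d\Lambda$ pairs receives at most two retreats.

Each cut at $z$ raises $\log_2c(z)$ by one, and each retreat lowers it by at most one. There are therefore at most $2d\Lambda+\Lambda\le3d\Lambda$ cuts at $z$. Every interrupted episode, except possibly the last episode of the round, is followed by a cut in that round. This gives at most $4d^2\Lambda$ interrupted episodes.

The cuts at $z$ and the retreats divide the round into at most $6d\Lambda$ stretches on which $(e(z),c(z))$ is constant. On each stretch, $z$ is recorded at most $2^{e(z)+c(z)}$ times, with bonus $8SL\,2^{-e(z)-c(z)}$. The total bonus is thus at most $48SLd^2\Lambda$. Adding the two bounds gives at most $52SLd^2\Lambda=G/4$. ∎

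### B.4 The search over targets

A *trial* is a stretch of the execution on which $(u,\eta)$ is constant. It is either refuted, completed after $G/\eta$ episodes, or cut short by the end of play. Let $\mathsf T$ be the number of trials.

**Lemma 10.** The number of refuted trials never exceeds the number of completed trials. On $\mathcal E$,
$$G\,\mathsf T+\sum_{k=1}^K(V^*-v_k)\le20G(1+\log_2K).$$

*Proof.* A refutation requires $u-\eta>-1$, and hence $\eta<2$. So $\eta$ is a power of two that never exceeds its initial value $2$. This proves the first claim.

On $\mathcal E$, every refuted target exceeds $V^*$ by (4). The gap $\varphi=u-V^*$ is therefore nonnegative and nonincreasing.

A trial with $n$ episodes contributes $G+n(\eta-\varphi)$ to the left side. This is at most $G$ for a refuted trial, equal to $G(2-\varphi/\eta)$ for a completed trial, and at most $2G$ for the unfinished trial. By the first claim, the total is at most
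$$2G+G\sum_{\rm completed}(3-\varphi/\eta)\le2G+3G\cdot\#\{\text{completed trials with }\varphi<3\eta\}.$$

Between two completed trials with the same $\eta$, a trial with step $\eta/2$ is refuted, which lowers $\varphi$ by $\eta/2$. Each value of $\eta$ thus accounts for at most six of the counted trials. A completed trial has $G/K\le\eta\le2$, so at most $1+\log_2K$ values occur. ∎

### B.5 Proof of Theorem 2

If $\Lambda\ge K$, the claim follows from $\operatorname{Regret}(K)\le2K$. Assume $\Lambda<K$. Then $\log R=O(S^2K)$, and consequently $m=O(S\iota)$ and $L=O(\iota)$.

Every round begins with a new trial or a change of level, and levels change at most $Sd(L+m+1)$ times. By Lemma 9,
$$\sum_kC_k\le\frac G4\big(\mathsf T+Sd(L+m+1)\big)+\Xi.$$

We always have $0\le C_k\le\bar C:=1+8SLd+\Xi$. Since $\exp(-a)\le1-a/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{j\le k}\big(\tfrac12\mathbb E_jC_j-C_j\big)/\bar C\Big)$$
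is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E_kC_k\le2\sum_kC_k+2\bar C\ln(2/\delta).$$

On the intersection of this event with $\mathcal E$, Lemmas 8 and 10 give
$$\operatorname{Regret}(K)\le20G(1+\log_2K)+GSd(L+m+1)+16\alpha K+36+4\Xi+4\bar C\ln(2/\delta).$$
Choose $\alpha=\sqrt{SdLm\iota/K}$. The right side is then $O\big(\sqrt{S^2dK\iota^3}+S^3d^3\iota^2\Lambda\big)$. Substituting $d=SAB$ proves the theorem. ∎

## C Proof of the Lower Bound and the Minimax Rate

### C.1 Proof of Theorem 3

Let $D=2^{22}n$ and $\rho=D^{-2^{n+1}}$. Draw $i$ uniformly from $\{0,\dots,2^n-1\}$, and set
$$\theta=D^{2i+1}/\rho,\qquad p=32/\theta,\qquad q=2^{10}\theta\rho^2.$$
Then $p,q\le1$. The Assumption holds because at most one nonzero reward is collected. If the fork occurs at step $h-1$, we call $t=H-h$ the *remaining time*. It is the number of transitions in `race` or `siege` that can still lead to a reward.

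**The value is at least $-1/16$.** If the fork is not reached before step $H$, the payoff is zero. Otherwise the learner can play as follows.

If $t\ge\theta$, choose $a=0$ at the fork. The result is either a draw or an expected payoff of
$$-\tfrac12(1-p)^t\ge-\tfrac12\exp(-32).$$

If $t<\theta$, choose $a=1$. In `siege`, play $a=0$ with probability $\xi=1/(32\rho\theta)$. The probability of losing through $(0,0)$ is at most $t\xi\rho\le1/32$. A step with $b=1$ leads to `loss` with probability at most $\rho$, and to `end` with probability $\xi q=32\rho$. So the probability of losing through $(1,1)$ is also at most $1/32$.

**The opponent.** In episode $k\le n$, let $j$ be the $n$-bit number formed by the leading $k-1$ bits of $i$, followed by a one and then zeros. The opponent waits so that the remaining time at the fork is $t=D^{2j}/\rho$. This is possible because $t\le H/D^2$.

At the fork, the opponent plays the $k$-th bit of $i$. In `siege`, it plays $b=1$ with probability $\chi=32/(\rho t)\le1/2$. After episode $n$ it uses a minimax Markov policy, so later episodes contribute nonnegative regret. All these policies are determined by $i$.

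**The unknown transitions rarely occur.** The state `race` is entered only if the $k$-th bit is one. In that case $i\ge j$ and $\theta\ge Dt$. The transition of probability $p$ then occurs with probability at most $(t+1)p\le64/D$.

The state `siege` is entered only if the bit is zero. In that case $i<j$ and $\theta\le t/D$. A step with $a=0$ leads to `end` with probability $\chi q\le2^{15}\rho/D$, and to `loss` with probability at least $\rho/2$. The transition of probability $q$ therefore occurs with probability at most $2^{16}/D$.

Over the first $n$ episodes, one of these two transitions occurs with probability at most $2^{16}n/D=1/64$.

**Comparison with a null game.** Couple the play with that of the game $p=q=0$, using the same learner and the same opponent. The first $n$ episodes coincide with probability at least $63/64$.

In the null game, everything observed before the fork of episode $k$ depends on $i$ only through its leading $k-1$ bits. The learner's action at the fork thus differs from the $k$-th bit with probability $1/2$.

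A match gives payoff zero. The mismatch $(0,1)$ gives expected payoff $-1/2$. After the mismatch $(1,0)$, each step in `siege` leads to `loss` with probability at least $\chi\rho=32/t$, so the expected payoff is at most $-1/2$. The expected payoff of the episode in the null game is therefore at most $-1/4$.

In the true game it is at most $-1/4+2/64$. Each of the first $n$ episodes then has expected regret at least
$$-\frac1{16}+\frac14-\frac1{32}>\frac18.$$
This holds on average over $i$, so some fixed $i$ gives expected total regret at least $n/8$. ∎

### C.2 Proof of Corollary 4

For the upper bound, apply Theorem 2 with $\delta=1/K$, and use $\operatorname{Regret}(K)\le2K$.

For the lower bound, the condition on $H$ in Theorem 3 holds whenever $2n+6\le\log_2\log_2H$. Hence
$$\mathcal R(K,H)\ge\tfrac18\min\big\{K,\ \lfloor\tfrac12\log_2\log_2H\rfloor-3\big\}.$$
The class also contains every two-armed Bernoulli bandit, in which the learner's first action leads to `win` or `end` with unknown probabilities. The minimax regret of that problem is $\Omega(\sqrt K)$ (Auer et al., 2002). The larger of the two bounds gives the claim. ∎
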